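# When the iterates move the network: exact age-of-information conditions for the stability of distributed optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for distributed stochastic gradient descent usually bound the age of information (AoI) independently of the iterates. This is circular when the variables are positions or radio settings, since stale information can drive the agents to states where information is staler still. We determine how much of this feedback can be tolerated. We consider iterations with Lipschitz drift, a quadratic Lyapunov function at infinity, martingale noise and a common step-size sequence. Let $T(r)$ bound the conditional median AoI while the iterates have norm at most $r$. All such iterations are almost surely bounded, for all Robbins–Monro step-sizes and all networks obeying this bound, if and only if $\int^\infty dr/(rT(r))=\infty$. We also give the exact condition for each regular step-size sequence. Under Rayleigh fading with random access and capped power, the dividing step-size is $1/(n\log n)$. For monotone steps at or above it, a strongly convex quadratic problem with a mobile relay diverges with high probability from suitable initial points. Finally, an uncapped local power-ramping rule meets the integral condition under unknown polynomial path loss, whatever power policy it is mixed with.

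## I. Introduction

Consider $D$ agents, of which agent $i$ controls a variable $x_i\in\mathbb R^{d_i}$. With $x=(x_1,\dots,x_D)$, their task is to

$$\text{minimise } F(x)=\mathbb E_\xi[f(x,\xi)]\quad\text{subject to } x\in\mathcal X. \tag{1}$$

Each agent runs stochastic gradient descent (SGD) on its own variable. It uses the most recent values of the other variables that a lossy network has delivered. The ages of these values are the *age of information* (AoI) variables.

Redder, Ramaswamy and Karl [1] asked which practically verifiable network conditions make this algorithm converge. They model each link by its signal-to-interference-plus-noise ratio (SINR). Their analysis assumes that the iterates are bounded and that the link success probabilities have a positive lower bound. They also ask whether the network conditions can be guaranteed at runtime while the agents learn their transmission powers.

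In the experiment of [1], the variables are the positions of mobile sensors, but the simulated channels ignore those positions. Once the SINR depends on them, the two assumptions become entangled. The links are uniformly good if the iterates are bounded, and the known boundedness theorems need uniform control of the AoI. An outage may cause an overshoot, which lengthens the next outage and causes a larger overshoot. We ask exactly when this loop can run away.

The same authors later weakened the AoI requirement to a first moment, still assuming boundedness [2]. The strongest stability result we know for this iteration is their distributed version [3] of the Borkar–Meyn theorem [4]. It requires one random variable with a finite moment of some order to dominate the AoI at all times. Zhou et al. [5] treat delays with a prescribed deterministic growth. Neither hypothesis follows from knowing the channel at each fixed configuration.

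The closest work on the closed loop is by Lobel, Ozdaglar and Feijer [6]. They study a consensus subgradient method whose link probabilities decay polynomially with the disagreement between agents. They show that constant steps can diverge and give sufficient conditions on diminishing steps. We study a different iteration, allow any rate of decay, and obtain conditions that are also necessary.

Several ingredients are borrowed. Dividing time by accumulated step-size is standard in the ODE method [4], and [3] identified the step-size accumulated over the AoI as the relevant quantity. Our counterexamples use the classical overshoot of the Jacobi iteration [7]; see also [8] on local steps under strong coupling. Our protocol combines the random mixing of policies in [1] with a synchroniser [9] and cellular power ramping [10].

*Main contribution:* Let $T(r)$ bound the conditional median AoI while the iterates have norm at most $r$. Our assumptions on the drift cover the Borkar–Meyn class. Unlike [1], we index step-sizes by a common clock.

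1. Boundedness is guaranteed for all Robbins–Monro step-sizes exactly when $\int^\infty dr/(rT(r))=\infty$ (Theorem 1). Thus $T(r)\asymp\log r$ suffices, and $T(r)\asymp(\log r)^{1.01}$ does not.
2. For a regular step-size sequence, the exact condition is that the steps of size at least $1/T(r)$ sum to $o(\log r)$ along some sequence of radii (Theorem 2).
3. Under polynomial path loss, a local rule with no peak-power limit enforces $T(r)=O(\log r)$ alongside any learned policy (Theorem 4). For convex problems with a quadratically growing penalty, this gives almost sure convergence to the solutions of (1) without assuming boundedness (Theorem 3).
4. With capped power, random access and independent Rayleigh fading, even the steps $1/n$ and $1/(n\log n)$ can diverge on a strongly convex quadratic (Theorem 5).

Necessity in the first two results is a worst-case statement over the networks that obey the bound $T$.

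## II. Preliminaries

### A. Notation

- $|\cdot|$ is the Euclidean norm, and $\|x\|=\max_i|x_i|$.
- Slot $n$ runs from time $n$ to time $n+1$.
- The step-sizes are $a(n)$, and $t_n=\sum_{s<n}a(s)$. The *length* of $[n,n']$ is $t_{n'}-t_n$.
- $\mathcal B_r[n,n']$ is the event that $\|x^s\|\le r$ for all $n\le s\le n'$.
- $C$ denotes a constant that may change between occurrences.

### B. Graph theory

In a strongly connected directed graph on $D\ge2$ nodes, fix a root. List the edges of a spanning in-tree from the leaves to the root, followed by those of a spanning out-tree from the root to the leaves. We call this list of $\ell=2(D-1)$ edges a *flooding sequence*. It contains, as a subsequence, a walk from any node to any other.

## III. Problem setup

### A. Beliefs and communication protocol

Agent $i$ stores the belief vector

$$\hat X_i^n=\big(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)}\big),\qquad 0\le\tau_{ji}(n)\le n,\quad \tau_{ii}(n)=0.$$

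Entries are only replaced by newer ones. Hence, with $\tau(n)=\max_{i,j}\tau_{ji}(n)$, the sequence $n-\tau(n)$ is nondecreasing. The size of everything that may still be in use is measured by

$$Z_n=1+\max_{n-\tau(n)\le s\le n}\|x^s\|.$$

The initial point is deterministic. The iterates and ages are adapted to a filtration $(\mathcal F_n)$.

### B. Gradient descent iteration and Algorithm 1

The agents run

$$x_i^{n+1}=x_i^n+a(n)\big[h_i^n(\hat X_i^n)+M_i^{n+1}\big]. \tag{2}$$

Plain SGD has $h^n=-\nabla F$. The penalty method for (1) has $h^n=-\nabla P-b(n)\nabla F$, where $P\ge0$ vanishes exactly on $\mathcal X$.

> **Algorithm 1** (agent $i$, slot $n$)
> 1. Update the own variable by (2).
> 2. Offer the belief vector, with the new own entry, to the network.
> 3. From the vectors received, keep the newest entry for each agent.

### C. State-dependent network model

**Definition 1.** A nondecreasing function $T:[0,\infty)\to\{1,2,\dots\}$ is a *delay profile* of the network if, for all $n$ and $r$,

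$$\mathbb P\big(\tau(n+T(r))>T(r),\ \mathcal B_r[n,n+T(r)]\ \big|\ \mathcal F_n\big)\le\tfrac12. \tag{3}$$

This permits multi-hop forwarding and arbitrary dependence between links. Section V derives profiles from link-level conditions.

### D. Assumptions

**(A1)** The deterministic maps $h^n$ are $L$-Lipschitz for $\|\cdot\|$, and $\|h^n(0)\|\le L$. There are a function $W$ with Lipschitz gradient and positive constants $c_1,c_2,c_3,\mu$ such that, for all $x$ and all $n$ beyond a fixed index,

$$c_1\|x\|^2\le W(x)\le c_2\|x\|^2,\qquad \langle\nabla W(x),h^n(x)\rangle\le-\mu W(x)+c_3.$$

**(A2)** $\mathbb E[M^{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[|M^{n+1}|^2\mid\mathcal F_n]\le L^2Z_n^2$.

**(A3)** $a(n)>0$, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

For SGD with Lipschitz gradient, (A1) holds with $W=|x|^2$ whenever $\langle x,\nabla F(x)\rangle\ge c|x|^2-C$ for some $c>0$. Convexity is not needed.

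(A1) also holds under the hypothesis of [3], [4], namely that $h$ is Lipschitz and $h(cx)/c$ tends, as $c\to\infty$, to a field with an asymptotically stable origin. Indeed, a continuous homogeneous asymptotically stable field has a homogeneous strict Lyapunov function that is smooth away from zero [11]. Its power of degree two serves as $W$.

**Definition 2.** The pair $(T,a)$ is *safe* if $\sup_n\|x^n\|<\infty$ almost surely for every instance of (2) that satisfies (A1) and (A2) and has delay profile $T$.

**Definition 3.** Put

$$\Theta(s)=\sum_{n:\ a(n)\ge s}a(n).$$

A sequence satisfying (A3) is *regular* if it is nonincreasing and $\Theta(s/2)=O(\Theta(s))$ as $s\downarrow0$. This includes the usual powers of $n$ with logarithmic corrections.

## IV. Analysis of Algorithm 1

### A. AoI analysis of Algorithm 1

**Lemma 1.** If $T$ is a delay profile, then for $N\ge1$,

$$\mathbb P\big(\tau(n+N)>N,\ \mathcal B_r[n,n+N]\mid\mathcal F_n\big)\le2^{-\lfloor N/T(r)\rfloor}\le T(r)/N.$$

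*Proof.* On this event, $s-\tau(s)<n$ for every $s\le n+N$. The event in (3) therefore occurs on each of $\lfloor N/T(r)\rfloor$ consecutive intervals of $T(r)$ slots. Condition successively, and use $2^{\lfloor y\rfloor}\ge y$. ∎

Given $\delta>0$, choose $n_0$ with $a(n)\le\delta$ for $n\ge n_0$. Let $n_{l+1}$ be the first time with $t_{n_{l+1}}-t_{n_l}\ge\delta$. The *cell* $[n_l,n_{l+1}]$ has length at most $2\delta$ and contains $N_l=n_{l+1}-n_l$ slots. By the Cauchy–Schwarz inequality,

$$\sum_l 1/N_l\le\delta^{-2}\sum_n a(n)^2<\infty. \tag{4}$$

A cell is *stale* if $\tau(n_{l+1})>N_l$. Given an integer $J$, *block* $k$ is the interval $[m_k,m_{k+1}]$, where $m_k=n_{kJ}$.

The next lemma says that an unbounded trajectory needs a stale cell at every scale. It makes no probabilistic assumption on the network.

**Lemma 2 (Key lemma).** Under (A1)–(A3), there are deterministic $\delta,n_0,J$ and $\Lambda>1$ with the following property. Almost surely on $\{\sup_n\|x^n\|=\infty\}$, for every sufficiently large integer $j$, some block $k$ contains a stale cell and satisfies

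$$\Lambda^{j-1}<Z_{m_k}\le\Lambda^j,\qquad \max_{n\le m_{k+1}}\|x^n\|\le\Lambda^{j+1}.$$

*Proof.* We first choose $H$ large, and then $\delta=H/J\le\min\{1,1/\mu\}$ small. Take $n_0$ beyond the index in (A1), and set $\Lambda=2e^{2LH}$. Every block has length between $H$ and $2H$. Constants $C_H$ may depend on $H$ but not on $\delta$ or the block.

*Step 1: growth within a block.* For a block $[m,m']$, put

$$S^n=\sum_{s=m}^{n-1}a(s)M^{s+1},\qquad Y_n=\max_{m\le s\le n}Z_s.$$

Since $n-\tau(n)$ is nondecreasing and $|h_i^s(\hat X_i^s)|\le LZ_s$,

$$Y_n\le Z_m+\max_{m\le s\le n}|S^s|+L\sum_{s=m}^{n-1}a(s)Y_s.$$

Gronwall's inequality gives $Y_n\le\Lambda Z_m$ for as long as $|S^s|\le\delta Z_m$. Call the block *quiet* if the latter bound holds throughout it.

Stop $S$ when the bound first fails. By (A2) and Chebyshev's inequality, the block is not quiet with probability at most $(L\Lambda/\delta)^2\sum_{s=m}^{m'-1}a(s)^2$. By Borel–Cantelli, almost surely all blocks from some index $k_0$ on are quiet.

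*Step 2: a quiet block without stale cells.* Put $y^n=x^n-S^n$. From the end of the first cell on, $[n-\tau(n),n]$ lies in the block and has length at most $4\delta$. For every $s$ in that interval,

$$\|x^s-y^n\|\le\delta Z_m+4\delta L\Lambda Z_m. \tag{5}$$

Write $y^{n+1}=y^n+a(n)[h^n(y^n)+e^n]$. Then $\|e^n\|\le C_HZ_m$ in the first cell, and $\|e^n\|\le C_H\delta Z_m$ afterwards. Over the block, therefore,

$$\sum a(n)\|e^n\|\le C_H\delta Z_m,\qquad \sum a(n)^2\le2H\delta.$$

As $\nabla W$ is Lipschitz and vanishes at zero, (A1) gives

$$W(y^{n+1})\le(1-\mu a(n))W(y^n)+c_3a(n)+C_HZ_m\,a(n)\|e^n\|+C_Ha(n)^2Z_m^2.$$

Hence $W(y^{m'})\le e^{-\mu H}W(x^m)+C_H(1+\delta Z_m^2)$. Together with (5) at $n=m'$, this yields

$$Z_{m'}\le\Big(\sqrt{c_2/c_1}\,e^{-\mu H/2}+C_H\sqrt\delta\Big)Z_m+C_H.$$

Choose $H$ and then $\delta$ so that the bracket is at most $1/2$. Then $Z_{m'}\le\max\{Z_m,R\}$ for a constant $R$.

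*Step 3: crossing a scale.* If the iterates are unbounded, then so is $(Z_{m_k})$, by Step 1. Let $\Lambda^j$ exceed $R$ and all $Z_n$ with $n\le m_{k_0}$. Let $k\ge k_0$ be the first index with $Z_{m_{k+1}}>\Lambda^j$. Step 1 gives both displayed bounds of the lemma, and Step 2 shows that block $k$ has a stale cell. ∎

The converse construction is proved in Appendix A.

**Lemma 3.** Let $a$ be nonincreasing and satisfy (A3). Suppose that, for some $c,r_0>0$,

$$a(n)T(r)\ge1\quad\text{whenever } r\ge r_0e^{t_n/c}. \tag{6}$$

For every $\eta>0$ there is an instance with three agents, a strongly convex quadratic objective, exact gradients and delay profile $T$ such that $\mathbb P(\|x^n\|\to\infty)\ge1-\eta$. In this instance, every link succeeds in every slot $n$ with conditional probability at least $1/T(\|x^n\|)$.

### B. Main results

The first criterion has the form of Osgood's test for blow-up of differential equations.

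**Theorem 1.** The pair $(T,a)$ is safe for every sequence $a$ satisfying (A3) if and only if

$$\int_1^\infty\frac{dr}{r\,T(r)}=\infty. \tag{7}$$

Moreover, suppose that (7) fails. Let $F(x)=\frac12x^\top Gx$, where $G\succ0$ has block diagonal $G_0$ and the Jacobi matrix $I-G_0^{-1}G$ has spectral radius greater than one. Then exact gradient descent on $F$ is unbounded for some sequence satisfying (A3), some initial point and some network with profile $T$.

*Proof. Sufficiency.* Use the blocks of Lemma 2. Set $r_k=\Lambda^{j+1}$ when $\Lambda^{j-1}<Z_{m_k}\le\Lambda^j$. This variable is $\mathcal F_{m_k}$-measurable and takes countably many values. Let $E_k$ be the event that block $k$ has a stale cell and $\mathcal B_{r_k}[m_k,m_{k+1}]$ occurs. Lemma 1 gives

$$\mathbb P(E_k\mid\mathcal F_{m_k})\le T(r_k)\sum_{l\text{ in block }k}1/N_l.$$

By (4), the sum $\sum_k\mathbf 1_{E_k}/T(r_k)$ has finite expectation, so it is almost surely finite.

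On an unbounded trajectory, Lemma 2 shows that this sum contains a separate term $1/T(\Lambda^{j+1})$ for every large $j$. By (7) and the monotonicity of $T$, these terms have infinite sum. Unboundedness therefore has probability zero.

*Necessity.* Suppose that (7) fails, and define $a(n)=1/T(e^{t_n})$ recursively. This sequence is nonincreasing. Its sum is infinite, because a bounded $t_n$ would keep $a(n)$ away from zero. Since $a(n)\le1$,

$$\sum_n a(n)^2\le\int_0^\infty\frac{dt}{T(e^{t-1})}<\infty.$$

Condition (6) holds with $c=r_0=1$, so Lemma 3 applies.

*A given quadratic.* Divide time into rounds. Round $k$ has $N_k$ slots of step-size $a_k=H/N_k$, and all links succeed in its last slot only. Suppose $a_k|G_0|\le1/2$. A round starting at $x$ has increments $-a_k(I-a_kG_0)^sGx$ for $0\le s<N_k$. It ends at

$$x-\big(I-(I-a_kG_0)^{N_k}\big)G_0^{-1}Gx.$$

For large $H$, these maps are uniformly close to the Jacobi matrix, which is self-adjoint for the inner product defined by $G$. Consider the cone in which the component along its eigenspace of largest modulus is at least as long as the orthogonal component. The round maps preserve this cone and expand the first component by at least some $\lambda^2>1$. For $x^0$ in the cone, every increment in round $k$ thus has norm at least $c\|x^0\|\lambda^{2k}/N_k$, with $c>0$.

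Choose an integer $N\ge2H|G_0|$ and a radius $R$ with $T(R)\ge N$. Put $N_k=\min\{T(R\lambda^k),N+k^2\}$. Then (A3) holds because (7) fails. For large $\|x^0\|$, every increment in round $k$ exceeds $2R\lambda^k$, so the iterates are unbounded.

If the event in (3) occurred, its interval would lie in one round $k$, with $T(r)<N_k$. Two consecutive iterates would have norm at most $r$, forcing $r>R\lambda^k$ and hence $T(r)\ge N_k$. So that event is empty, and $T$ is a delay profile. ∎

When (7) fails, smaller steps can still protect the iteration.

**Theorem 2.** Let $a$ be regular. Then $(T,a)$ is safe if and only if

$$\liminf_{r\to\infty}\frac{\Theta(1/T(r))}{\log r}=0. \tag{8}$$

If (8) fails, the conclusion of Lemma 3 holds.

*Proof.* Let $B(r)$ count the stale cells that end before the iterates first exceed norm $r$. By Lemma 2, almost surely on the event of unboundedness,

$$\liminf_{r\to\infty}B(r)/\log r\ge1/\log\Lambda. \tag{9}$$

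Write $T=T(r)$. A cell with $N_l<2^{k+1}T$ has $a(n_l)>\delta2^{-k-1}/T$, and all earlier steps are at least as large. There are thus at most $1+\delta^{-1}\Theta(\delta2^{-k-1}/T)$ such cells. By Lemma 1,

$$\mathbb EB(r)\le\sum_{k\ge0}2^{1-2^k}\Big(1+\delta^{-1}\Theta\big(\delta2^{-k-1}/T\big)\Big)\le C\big(1+\Theta(1/T)\big).$$

The last step uses regularity, which lets the bracket grow at most geometrically in $k$. Under (8), Fatou's lemma along a suitable sequence of radii shows that (9) has probability zero.

If (8) fails, there are $c>0$ and $r_0\ge1$ with $\Theta(1/T(r))>c\log r$ for $r\ge r_0$. For $r\ge r_0e^{t_n/c}$ this gives $\Theta(1/T(r))>t_n$. By monotonicity $a(n)\ge1/T(r)$, which is (6). ∎

For unbounded $T$, Theorem 2 reads as follows.

| Step-size | Safe exactly when this ratio has lower limit zero |
|---|---|
| $n^{-\gamma}$, $\frac12<\gamma<1$ | $T(r)/(\log r)^{\gamma/(1-\gamma)}$ |
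| $1/n$ | $\log T(r)/\log r$ |
| $1/(n\log n)$ | $\log\log T(r)/\log r$ |

*Remark.* Inequality (9) needs neither a delay profile nor regularity, so it also applies to heavy-tailed AoI. If $t_n-t_{n-\tau(n)}\to0$ almost surely, only finitely many cells are stale, and we recover the stability theorem of [3]. Boundedness also follows from the unconditional estimate

$$\sup_n\mathbb E\big[\tau(n)\mathbf 1_{\mathcal B_r[0,n]}\big]=O(\log r).$$

In that case Markov's inequality, (4) and dominated convergence give $\mathbb EB(r)\le\sum_l\min\{1,C\log r/N_l\}=o(\log r)$.

Once the iterates are bounded, convergence follows by standard arguments, given in Appendix B.

**Theorem 3.** Assume (A1)–(A3), and let the network have a delay profile $T$ for which $(T,a)$ is safe. Then the following hold almost surely.

1. $\tau(n)=O(\log n)$.
2. If $h^n=h$, the limit set of $(x^n)$ is a compact, connected, internally chain transitive set of $\dot x=h(x)$.
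3. Let $h^n=-\nabla P-b(n)\nabla F$, with $F$ and $P$ convex with Lipschitz gradients. Suppose that $\mathcal X\ne\emptyset$, $P(x)\ge c|x|^2-C$ with $c>0$, $0<b(n)\to0$ and $\sum a(n)b(n)=\infty$. Then the distance from $x^n$ to the solution set of (1) tends to zero. In this case (A1) holds automatically.

The condition $\sum a(n)b(n)=\infty$ is the discrete form of the one in [12]. The schedule conditions in [1] make this sum finite, which limits the total effect of the objective, so we do not adopt them.

## V. Practical verifiability

### A. Additive SINR model

Let $E$ be the edge set of a strongly connected graph on the agents. In slot $n$, agent $i$ transmits with power $\pi_i^n\ge0$, and $g_{ij}^n\ge0$ is the gain from $i$ to $j$. As in [1], a transmission over $(i,j)\in E$ succeeds on the event

$$A_{ij}^n=\Big\{\pi_i^ng_{ij}^n\ge\beta\Big(N_0+\sum_{k\ne i,j}\pi_k^ng_{kj}^n\Big)\Big\},$$

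where $\beta>0$ is the SINR threshold and $N_0>0$ is the noise power.

**Lemma 4.** Suppose that $\mathbb P(A_{ij}^n\mid\mathcal F_n)\ge p(\|x^n\|)$ for all $(i,j)\in E$, where $p$ is positive and nonincreasing. Then $T(r)=\lceil2\ell/p(r)\rceil$ is a delay profile.

*Proof.* Starting in slot $n$, wait for the edges of a flooding sequence to succeed one after another. In each slot in which the sequence is unfinished and the norm is at most $r$, it advances with conditional probability at least $p(r)$. It advances at most $\ell$ times, so the expected number of these slots is at most $\ell/p(r)$. The event in (3) requires $T(r)$ of them. Apply Markov's inequality. ∎

Since Lemma 3 also respects a per-slot lower bound, Theorem 1 has a link-level form. The exact condition on $p$ is $\int_1^\infty p(r)\,dr/r=\infty$.

### B. Practical conditions

Suppose only that the path loss is at most polynomial. That is, for some $g_0,p_0,\alpha>0$ and all $(i,j)\in E$,

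$$\mathbb P\big(g_{ij}^n\ge g_0(1+\|x^n\|)^{-\alpha}\mid\mathcal F_n\big)\ge p_0. \tag{10}$$

The agents know neither these constants nor the graph. Fix $\varepsilon\in(0,\frac12]$, $\pi_0>0$ and $\lambda>1$.

> **Power ramping.** Agent $i$ attaches a counter $c_i$, initially zero, to its own entry. At the end of each slot it sets $c_i$ to one plus the smallest counter in its belief vector. Let $k_i$ be the number of slots since $c_i$ last increased. In each slot the agent
> - is silent with probability $\varepsilon$;
> - transmits with power $\pi_0\lambda^{k_i}$ with probability $\varepsilon$;
> - otherwise follows any policy, for example one that it is learning.

These random choices are independent of each other, of the past and of the current gains.

**Theorem 4.** Under (10), power ramping gives a delay profile $T(r)=O(\log r)$. Hence, under (A1)–(A3), the iterates are almost surely bounded and Theorem 3 applies. If $\lambda(1-\varepsilon^Dp_0)<1$, then also

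$$\sup_n\mathbb E\big[\lambda^{k_i^n}\mathbf 1_{\mathcal B_r[0,n]}\big]<\infty\quad\text{for all } i \text{ and } r.$$

*Proof.* Let $K=O(\log r)$ be a positive integer with $\pi_0\lambda^Kg_0(1+r)^{-\alpha}\ge\beta N_0$. Call a slot *hot* if all $k_i\ge K$. In a hot slot with $\|x^n\|\le r$, any given edge succeeds with conditional probability at least $q=\varepsilon^Dp_0$. It suffices that its sender ramps, all others are silent and the event in (10) occurs.

The counters are nondecreasing and lie in $\{\underline c,\underline c+1\}$, where $\underline c=\min_ic_i$. Fix $n$, and put $N=(3D+1)K+s$ for an integer $s\ge1$. We claim that

$$\mathbb P\big(\underline c^{\,n+N}<\underline c^{\,n}+3,\ \mathcal B_r[n,n+N]\mid\mathcal F_n\big)\le\mathbb P\big(\mathrm{Bin}(s,q)<3\ell\big). \tag{11}$$

On the event in question, each counter increases at most three times. A slot that is not hot is among the first $K$, or among the $K$ following an increase. So at least $s$ slots are hot.

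Track a flooding sequence from time $n$, and restart it whenever $\underline c$ increases. Completing it tells every agent that all counters have reached $\underline c$, which makes $\underline c$ increase. There are therefore fewer than $3\ell$ advances. Each hot slot in the ball gives an advance with conditional probability at least $q$, which proves (11).

If $\underline c^{\,n+N}\ge\underline c^{\,n}+3$, every agent holds counters of at least $\underline c^{\,n}+2$ from all others. These were created after time $n$, so $\tau(n+N)\le N$. Choosing $s$ so that the right side of (11) is at most $1/2$ gives the profile, which satisfies (7).

In the same case every counter has increased, so $k_i^{n+N}\le N$. The right side of (11) is $O(s^{3\ell}(1-q)^s)$, which gives the last assertion. ∎

The rule needs no channel estimates, but it does need unbounded peak power. The next section shows that a cap destroys the guarantee.

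## VI. Example: a mobile relay

### A. Communication network

Let each agent's position be a Lipschitz function of its variable, and let $d_{ij}^n$ denote the distances. Assume Rayleigh fading: the variables $g_{ij}^n(1+d_{ij}^n)^\alpha$ are unit exponentials, independent of each other, of the past and of the current powers.

Assume that powers never exceed $\pi_{\max}$. Assume also that each agent is the sole transmitter, with power at least $\pi_{\min}>0$, with conditional probability at least $q>0$. Only $q$ may depend on $D$. Fixed-power ALOHA and capped power ramping both qualify. For every edge,

$$q\exp\Big(-\frac{\beta N_0(1+d_{ij}^n)^\alpha}{\pi_{\min}}\Big)\le\mathbb P(A_{ij}^n\mid\mathcal F_n)\le\exp\Big(-\frac{\beta N_0(d_{ij}^n)^\alpha}{\pi_{\max}}\Big). \tag{12}$$

**Theorem 5.** In this model, let $a$ be nonincreasing and satisfy (A3).

1. If $a$ is regular and $a(n)\,n\log n\to0$, then the iterates are almost surely bounded under (A1) and (A2), on every strongly connected graph.
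2. If $\liminf a(n)\,n\log n>0$, there are a star graph and a strongly convex quadratic objective with the following property. For every $\eta>0$ there is an initial point from which, with exact gradients and with probability at least $1-\eta$, $\|x^n\|\to\infty$ although every link succeeds infinitely often.

*Proof of part 1.* By (12) and Lemma 4, there is a profile $T(r)=\lceil Ce^{Cr^\alpha}\rceil$. For large $r$, the inequality $a(n)\ge1/T(r)$ implies $n<T(r)$. Thus $\Theta(1/T(r))\le t_{T(r)}=o(\log\log T(r))=o(\log r)$, and Theorem 2 applies. ∎

### B. The relay problem

For part 2, place $m$ static sensors at the origin, each controlling a scalar set-point $u_i$. A relay controls its position $z$ on a line. The edges join each sensor to the relay in both directions.

Put $R_n=(\log n)^{1/\alpha}$ and $\nu_n=\lceil n^{1/4}\rceil$. By (12), there are constants $0<c_-<c_+$, independent of $m$, such that a link succeeds with probability at most $n^{-2}$ when $|z|\ge c_+R_n$, and at least a constant times $n^{-1/8}$ when $|z|\le c_-R_n$. A union bound shows that, for large $n_0$, with probability at least $1-\eta/2$ the following hold for all $n\ge n_0$.

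- **(E1)** No link succeeds in slot $n$ if $|z^n|\ge c_+R_n$.
- **(E2)** If $|z|\le c_-R_n$ during the $\nu_n$ slots starting at $n$, every link succeeds in one of them.

By the hypothesis on $a$, there is a constant $C$ with $R_{n'}/R_n\le e^{C(t_{n'}-t_n)}$ for $n'\ge n\ge n_0$. Choose the remaining constants in this order.

- Set $\chi=c_+/c_-$, $\gamma=1/(48\chi)$ and $\gamma'=\gamma/10$.
- Take $m$ such that $\rho=(1-\gamma)(m-1)\ge16\chi$.
- Set $C_1=16\chi+\log(3/\gamma')+1$ and $C_2=\log(4m/\gamma')$.
- Take $\omega$ so large that $R_n$ at most doubles over intervals of length $(C_2+2)/\omega$.
- Set $\Omega=4m\omega C_1/\gamma'$ and $\kappa=(\omega\gamma'/(4\Omega))^{1/2}$.

With $\bar u$ the mean of the $u_i$, the objective is

$$F(u,z)=\frac\omega2\Big[\gamma|u|^2+(1-\gamma)\Big(\sum_iu_i\Big)^2\Big]+\frac\Omega2(z-\kappa\bar u)^2.$$

It is strongly convex. Write $\zeta=z/\kappa$. Let $\bar y$ be the mean of the relay's copies of the $u_j$, and let $\hat u_{ji}$ be sensor $i$'s copy of $u_j$. The iteration is

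$$\begin{aligned}
\zeta^{n+1}&=(1-\Omega a(n))\zeta^n+\Omega a(n)\,\bar y^n,\\
u_i^{n+1}&=(1-\omega a(n))u_i^n+\omega a(n)\Big[-(1-\gamma)\sum_{j\ne i}\hat u_{ji}^n+e_i^n\Big].
\end{aligned} \tag{13}$$

The term $e_i^n$ comes from the last square in $F$. By the choice of $\kappa$, we have $|e_i^n|\le\gamma'U$ whenever sensor $i$'s values of $u$ and $\zeta$ are bounded by $2mU$.

### C. Verification of the divergence

A packet from any sensor will send the relay through the origin. There it synchronises the sensors and then flies out of range, leaving them to overshoot together.

We take $n_0$ so large that $\Omega a(n)\le1$ and $\nu_na(n)$ is as small as needed. This is possible because monotonicity and (A3) give $a(n)=o(n^{-1/2})$. Call a slot $s\ge n_0$ a *contact of amplitude* $U=\bar u^s\ne0$ if some uplink succeeds in it and the following hold at time $s$.

- **(C1)** $|u_j^s-U|\le\gamma|U|$ for all $j$.
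- **(C2)** The value $\zeta^s$ and the relay's copies are within $3\gamma|U|/\rho$ of $-U/\rho$. The sensors' copies of $u$ and $\zeta$ are bounded by $2|U|$.
- **(C3)** $\kappa|U|/(2\rho c_+)\le R_s\le4\kappa|U|/(\rho c_-)$.

We show that, under (E1) and (E2), every contact is followed by one with at least $\rho/2$ times the absolute amplitude. By symmetry let $U>0$, and write $w_j=u_j^s$.

*The flight.* Consider the interval of length $C_1/\Omega$ after $s$. By induction on (13), $\zeta$ and all copies stay bounded by $2U$, and each $u_j$ moves by at most $4m\omega UC_1/\Omega=\gamma'U$. From time $s+1$ on, the relay has at least one new copy, so

$$\bar y\ge\frac1m\Big[(1-2\gamma)U-(m-1)(1+3\gamma)\frac U\rho\Big]\ge-\frac{6\gamma U}\rho=-\frac f4,\qquad f:=\frac U{2\chi\rho}.$$

Initially $-2U/\rho\le\zeta<-f/2$. While $\zeta\le-f/2$, it increases by at least $\Omega f/4$ per unit length. It therefore passes $-f/2$ at some time $n$ within length $16\chi/\Omega$, up to two slots.

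Its speed is at most $4\Omega U$, and $U/f$ is a constant. Hence it stays in $[-f,f]$ for the next $3\nu_n$ slots. By (C3), $\kappa f\le c_-R_s$. Two applications of (E2) show that all uplinks succeed, and then all downlinks.

Every copy of each $u_j$ is now within $\gamma'U$ of $w_j$. After a further length $\log(3/\gamma')/\Omega$, we have $|\zeta-U|\le2\gamma'U$. The additional slots counted above have total length at most $1/\Omega$, so all of this happens during the flight.

*The outage.* Until the next successful uplink after the flight, these bounds on $\zeta$ and the copies persist, and $|u_i|\le2mU$. The bracket in (13) stays within $(\rho+1)\gamma'U$ of

$$w_i'=-(1-\gamma)\sum_{j\ne i}w_j=-\rho U+(1-\gamma)(w_i-U).$$

Thus, after a further length $C_2/\omega$, we have $|u_i-w_i'|\le(\rho+2)\gamma'U\le2\rho\gamma'U$, and this too persists. No packet interrupts this relaxation, by (E1), because throughout it

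$$c_+R_n\le2c_+R_s\le8\chi\kappa U/\rho\le\kappa U/2<|z^n|.$$

*The next contact.* Let $n_1$ be the first time with $c_-R_{n_1}\ge2\kappa U$. By (E2), the next uplink succeeds in a slot $s'<n_1+\nu_{n_1}$. Together with (E1), and for large $n_0$, this gives

$$(1-2\gamma')\kappa U/c_+\le R_{s'}\le3\kappa U/c_-.$$

The new amplitude $U'=\bar u^{s'}$ satisfies $|U'+\rho U|\le2\rho\gamma'U$, so (C3) holds at $s'$. Next,

$$|u_i^{s'}-U'|\le(\gamma+4\rho\gamma')U\le\gamma|U'|,$$

which is (C1). Finally, $\zeta$ and the relay's copies are within $(\gamma+3\gamma')U$ of $-U'/\rho$, and the sensors' copies are bounded by $2U$. This gives (C2).

*Initialisation.* Start from $u_i^0=\zeta^0=U$. While no link succeeds, $\zeta$ stays at $U$, and each $u_i$ converges to a point within $\gamma'U$ of $-\rho U$. By linearity, it is within $2\gamma'U$ of $-\rho U$ at a time $n_2\ge n_0$ that does not depend on $U$. For large $U$, (12) shows that no link succeeds before $n_2$, with probability at least $1-\eta/2$. The system is then in the relaxed outage state with $w_j=U$, and a first contact follows.

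The amplitudes therefore grow geometrically. During a flight $\|x^n\|\ge|U|/2$, and during the following outage $\|x^n\|\ge\kappa|U|/2$. Every link succeeds in every flight. This proves part 2. ∎

## VII. Conclusion and future work

A network can have geometric AoI tails in every bounded region and still destabilise distributed gradient descent. Under (A1) and (A2), conditions (7) and (8) state exactly how fast the AoI may grow with the state before stability can no longer be guaranteed. Under polynomial path loss, uncapped exponential power ramping keeps it within that limit.

We have not treated step-sizes indexed by local clocks. The lower bound $\varepsilon^Dp_0$ in Theorem 4 is poor for many agents, and spatial reuse may improve it. It also remains open whether the divergence of Theorem 5 occurs on the complete graph when every variable is a position.

## Appendix A: Proof of Lemma 3

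Let $x_i=(u_i,v_i)\in\mathbb R^2$ for $i=1,2,3$, and put

$$F=\frac\omega2\big(Q(u)+2Q(v)\big),\qquad Q(u)=\frac14\sum_iu_i^2+\frac34\Big(\sum_iu_i\Big)^2.$$

We choose $\omega$ large, and then $n_0$ large with $\omega a(n_0)\le1/20$. Constants $C$ in this proof are absolute.

In every slot, either all links succeed or none does. With equal initial values the three agents remain equal, so we drop the agent index. Let all links succeed in the slots before $n_0$. For $\omega$ outside a countable set, we can then prescribe $(u^{n_0},v^{n_0})$ through $x^0$.

*Rounds.* After $n_0$, a round runs from one delivery to the next. In a round starting at time $m$,

$$u^n=\Phi_nu^m,\qquad\Phi_n=\tfrac52\Pi_n-\tfrac32,\qquad\Pi_n=\prod_{s=m}^{n-1}(1-\omega a(s)).$$

Likewise $v^n=\Phi_n'v^m$, with $2\omega$ in place of $\omega$. We have $\Pi_n^3\le\Pi_n'\le\Pi_n^2$.

Let slot $n$ deliver with certainty if $\Pi_{n+1}\le1/10$, and with probability $1/T(\|x^n\|)$ otherwise. Since $(1-1/T)^T\le1/2$, the network has profile $T$.

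Each round has length at most $3/\omega$. If it runs until the certain delivery, both $|u|$ and $|v|$ grow by a factor of at least $5/4$. Distinguishing $\Pi_n\ge0.7$ from $\Pi_n<0.7$ gives $\max\{|\Phi_n|,|\Phi_n'|\}\ge1/4$. Hence, throughout the round,

$$\|x^n\|\ge\tfrac14\min\{|u^m|,|v^m|\}. \tag{14}$$

Number the rounds from zero, and put $\rho_k=4r_0e^{t_{n_0}/c}(1.1)^{k+1}$. Call round $k$ *high* if it starts with $\min\{|u|,|v|\}\ge\rho_k$. Take $\omega$ such that $e^{3/(c\omega)}\le1.1$. By (6) and (14), a random delivery in slot $n$ of a high round has conditional probability at most $a(n)$.

*Deliveries near a zero.* For either factor $\Phi$ or $\Phi'$, the decrement $d_n=\Phi_n-\Phi_{n+1}$ satisfies

$$\omega a(n)/200\le d_n\le5\omega a(n).$$

Call slot $n$ *critical* for that factor if $|\Phi_{n+1}|<d_n$. Let $n^*$ be the first such slot in the round. The intervals $[\Phi_{n+1},\Phi_n]$ of the critical slots have disjoint interiors and lie within $10\omega a(n^*)$ of zero. Their step-sizes therefore sum to at most $Ca(n^*)$.

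Also $\Phi_{n^*}\le1/2$, so $t_{n^*}-t_m\ge1/(10\omega)$. By monotonicity,

$$a(n^*)\le10\omega\sum_{s=m}^{n^*-1}a(s)^2.$$

Summing over the rounds and both factors, the probability that some high round ends in a critical slot is at most $C\omega\sum_{n\ge n_0}a(n)^2$. We make this less than $\eta/2$ by the choice of $n_0$.

*Other deliveries.* In a noncritical slot, $|y|\le2|\Phi_{n+1}|$ for all $y\in[\Phi_{n+1},\Phi_n]$. Over the noncritical slots of a full round, therefore,

$$\sum a(n)|\Phi_{n+1}|^{-1/2}\le\frac{200\sqrt2}\omega\int_{-3/2}^1|y|^{-1/2}\,dy\le\frac C\omega.$$

Take $\omega$ so large that $(4/5)^{1/2}+C/\omega\le0.9$. Let $U_k$ be the value of $|u|$ at the start of round $k$. Let $G_k$ be the event that all earlier rounds were high and ended in noncritical slots. Induction gives

$$\mathbb E\big[U_k^{-1/2}\mathbf 1_{G_k}\big]\le0.9^kU_0^{-1/2},\qquad\text{so}\qquad\mathbb P(G_k,\ U_k<\rho_k)\le0.9^k\sqrt{\rho_k/U_0}.$$

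The same holds for $v$. Since $0.9\sqrt{1.1}<1$, these probabilities sum to less than $\eta/2$ if $|u^{n_0}|$ and $|v^{n_0}|$ are large. With probability at least $1-\eta$ every round is thus high, and (14) gives $\|x^n\|\to\infty$. ∎

## Appendix B: Proof of Theorem 3

Almost surely, all iterates lie in a ball of some integer radius $r$, so it suffices to argue on each such event. Part 1 follows from Lemma 1, with $N=\lceil3T(r)\log_2n\rceil$, and the Borel–Cantelli lemma.

Write $x^{s+1}-x^s=a(s)d^s$. Then

$$a(n)\max_i\|\hat X_i^n-x^n\|\le a(n)^2\tau(n)+\sum_{s=n-\tau(n)}^{n-1}a(s)^2\|d^s\|^2. \tag{15}$$

Summing the geometric bound of Lemma 1 gives

$$\mathbb E\big[\tau(n)\mathbf 1_{\mathcal B_r[0,n]}\big]\le2T(r),\qquad\sum_{n>s}\mathbb P\big(\tau(n)\ge n-s,\ \mathcal B_r[0,n]\mid\mathcal F_{s+1}\big)\le2T(r).$$

The variable $d^s$ is $\mathcal F_{s+1}$-measurable, and its second moment on $\mathcal B_r[0,s]$ is bounded uniformly in $s$. Hence the terms in (15) are almost surely summable, and so are the $a(s)^2|d^s|^2$.

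The martingale $\sum a(n)M^{n+1}$ converges because its conditional variances are summable. Thus

$$x^{n+1}=x^n+a(n)h^n(x^n)+\epsilon^n,$$

where $\sum\epsilon^n$ converges. For a fixed Lipschitz drift, the limit set of a bounded sequence of this form is compact, connected and internally chain transitive [13]. This proves part 2.

In part 3, convexity gives $\langle x,\nabla P(x)\rangle\ge P(x)-P(0)\ge c|x|^2-C$. Since $b(n)\to0$, (A1) holds with $W=|x|^2$.

The solution set $\mathcal X^*$ is nonempty, compact and convex. Let $F^*$ be the optimal value, and put $V(x)=\frac12\operatorname{dist}(x,\mathcal X^*)^2$. Expanding around the projection of $x^n$ onto $\mathcal X^*$ and using convexity gives

$$V(x^{n+1})\le V(x^n)-a(n)\big[P(x^n)+b(n)(F(x^n)-F^*)\big]+\epsilon_n'.$$

Here $\epsilon_n'$ is the sum of a martingale difference with summable conditional variances, a term bounded by a multiple of (15), and $\frac12a(n)^2|d^n|^2$. So $\sum\epsilon_n'$ converges.

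Fix $\eta>0$. On the compact set $\{\|x\|\le r,\ V\ge\eta\}$, we have $F>F^*$ wherever $P=0$. There is therefore a $\gamma>0$ with $F-F^*\ge\gamma$ wherever $P\le\gamma$. For large $n$, the bracket is then at least $\gamma b(n)$ on the whole set.

Since $\sum a(n)b(n)=\infty$, we have $V(x^n)<\eta$ infinitely often. A later excursion exceeds $\eta$ by at most one increment of $V$ plus a partial tail sum of the $\epsilon_n'$, and both tend to zero. Hence $\limsup V(x^n)\le\eta$ for every $\eta>0$. ∎
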